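# Discrete-Smoothness Without Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Azar, Panigrahi, and Touitou (2023) introduced *discrete-smoothness*, a guarantee for online algorithms that receive a predicted solution. Their main theorem merges two online covering algorithms into one that competes with every split of the requests between them. It relies on prize-collecting algorithms that are monotone and Lagrangian. We prove the theorem by tossing one biased coin per request. The proof uses no penalties and neither of these two properties, and it loses only a factor of 2. We also give short, direct proofs of the theorem's applications to facility location and set cover. These need no tree embedding, no primal-dual analysis, and no doubling reduction.

## 1 Introduction

An online algorithm that is handed a predicted solution $S$ should profit from the correct part of $S$ and suffer little from the rest. Azar, Panigrahi, and Touitou [6] made this precise. Fix any feasible solution OPT, not necessarily an optimal one. Let $\mathrm{OPT}|_S$ and $\mathrm{OPT}|_{\overline S}$ be the costs of its predicted and unpredicted parts, and let $s_\Delta := |S\setminus \mathrm{OPT}|$ count the false predictions. If $f(n)$ is the competitive ratio without predictions on instances of size $n$, an algorithm is *discrete-smooth* when, for every such OPT,

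$$\mathbb E[\mathrm{ALG}] \le O(f(s_\Delta))\cdot \mathrm{OPT}|_S + O(f(n))\cdot \mathrm{OPT}|_{\overline S}.$$

The main theorem of [6] is a general method for merging an algorithm that trusts $S$ with one that ignores it. From it, [6] derives discrete-smooth algorithms for facility location and set cover. In this paper, we reprove the theorem and both applications from first principles.

Throughout, the input is fixed independently of the algorithm's random choices. Inside $O(\cdot)$, we read $\log x$ as $\log(2+x)$.

### 1.1 Our Results

**Merging Online Covering Algorithms.** An algorithm is *subset-competitive* if the cost that it attributes to any subset of the requests is competitive with the optimum for that subset (Definition 2.1). Write $\mathrm{OPT}(P)$ for the least cost of serving a set of requests $P$, and $\mathrm{OPT}_S(P)$ for the least cost of doing so with items of $S$.

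**Theorem 1.1.** *Consider any online covering problem with a prediction $S$. Let $\mathrm{ALG}_1$ be $\beta_1$-subset-competitive w.r.t. $S$, and let $\mathrm{ALG}_2$ be $\beta_2$-subset-competitive. There is a randomized online algorithm* ALG *such that, for every input $Q$ and every partition of $Q$ into $Q_1,Q_2$,*

$$\mathbb E[\mathrm{ALG}(Q)] \le 2\beta_1\cdot \mathrm{OPT}_S(Q_1) + 2\beta_2\cdot\mathrm{OPT}(Q_2).$$

This is the main theorem of [6] (Theorem 2.5 there) with three hypotheses removed:

- The two algorithms need not solve the prize-collecting version of the problem.
- They need not satisfy a Lagrangian bound with respect to penalties.
- Their amortized costs need not be monotone.

**Online Facility Location with Predictions.** We are given a metric space $(X,\delta)$ with $m$ points, opening costs $o_v\ge 0$, and a prediction $S\subseteq X$. Each of $n$ requests arrives at a point of $X$ and must be connected irrevocably to an open facility, at a cost equal to the distance. Each connection of OPT is counted in the same part, $\mathrm{OPT}|_S$ or $\mathrm{OPT}|_{\overline S}$, as its facility. One algorithm gives both Theorems 1.1 and 1.2 of [6].

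**Theorem 1.2.** *Online facility location with nonuniform costs has a randomized algorithm such that, for every solution* OPT,

$$\mathbb E[\mathrm{ALG}]\le O(\log s_\Delta)\cdot \mathrm{OPT}|_S+O(\log\min\{m,n\})\cdot\mathrm{OPT}|_{\overline S}.$$

**Online Set Cover with Predictions.** We are given a family $U$ of $m$ sets with nonnegative costs, and a prediction $S\subseteq U$. Each of $n$ requested elements must be covered when it arrives. The following is Theorem 1.3 of [6].

**Theorem 1.3.** *Online set cover has a randomized algorithm such that, for every solution* OPT,

$$\mathbb E[\mathrm{ALG}]\le O(\log s_\Delta\log n)\cdot \mathrm{OPT}|_S+O(\log m\log n)\cdot\mathrm{OPT}|_{\overline S}.$$

### 1.2 Our Techniques: Spending Equally on Both Sides

We would like to send the requests of $Q_i$ to $\mathrm{ALG}_i$, but the partition is unknown. The combiner of [6] shows every request to *both* algorithms. It therefore needs penalties, so that an algorithm can decline a request, together with a search for the right penalty and assumptions on how costs respond to penalties.

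We show every request to just *one* algorithm. The two algorithms quote prices $a_1,a_2$, and we choose between them with probabilities inversely proportional to their quotes. Each then receives the same expected payment, $a_1a_2/(a_1+a_2)$. Whichever algorithm is the right one for this request, the total expected payment is twice the payment to it, and subset-competitiveness bounds the latter.

Most of the technical work in [6] goes into the applications. For facility location, it builds one prize-collecting algorithm from tree embeddings [9], proxy lists, and counters, and a second from the primal-dual algorithm of Fotakis [10]. For both problems, a doubling reduction then replaces $|S|$ by $s_\Delta$. We instead let a single algorithm invest in predicted and unpredicted items together, and $s_\Delta$ appears directly in the analysis.

- *Facility location.* We sometimes open a random facility from a pool of cheap predicted facilities near the request. If the pool has more than $2s_\Delta$ members, then with probability at least $1/2$ we open a facility that OPT also pays for. Otherwise, with probability at least $1/2$ we halve the pool, which can happen only $O(\log s_\Delta)$ times.
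- *Set cover.* We list the sets containing the request, predicted sets first, and favor those early in the list. If OPT covers the request with a predicted set, then a set of OPT is among the first $s_\Delta+1$.

Sections 2, 3, and 4 can be read independently.

**Related Work.** The three theorems are due to [6], up to the strengthenings just noted, and we know of no other proof of them. Subset-competitiveness comes from [5], and its amortized form from [6]. Our coin is the one in Pitt's algorithm for weighted vertex cover [15], which Koufogiannakis and Young [11] extended to general covering constraints. Our step is to use it with online algorithms in place of vertices.

For facility location, cost classes and opening with probability proportional to service cost over opening cost are due to Meyerson [13]. Investing in the cheapest class first also underlies the proxy lists of [6], and halving by a random pivot is the familiar argument from randomized selection. Almanza et al. [1] obtained ratio $O(\log|S|)$ against $\mathrm{OPT}_S$ for uniform costs, using tree embeddings. Lattanzi, Panigrahi, and Svensson [12] approach predictions through online rounding. Bounds that lose a logarithm only on opening costs, as our Theorem 3.1 does, are known without predictions (see, e.g., [14]).

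For set cover, multiplicative updates and online rounding are standard [2, 8]. Bamas, Maggiori, and Svensson [7] and Anand et al. [4] let predictions determine the additive term of the update. We do the same, assigning to ranks the weights $1/(j(j+1))$, a common prior on the integers in online learning. Ameli, Sanità, and Venzin [3] give a general framework for a different model, in which the requests are predicted.

## 2 The Framework

In an online covering problem, the algorithm irrevocably buys items of nonnegative cost in order to serve requests, and a served request remains served when more items are bought. In particular, $\mathrm{OPT}(\cdot)$ and $\mathrm{OPT}_S(\cdot)$ cannot increase when requests are removed. We assume that every request can be served, though not necessarily from $S$, so $\mathrm{OPT}_S$ may be infinite. Repeated requests are treated as distinct.

**Definition 2.1** (subset-competitiveness, after [5, 6])**.** An *online amortization* of a possibly randomized algorithm assigns to each request $q$ a number $\mathrm{oa}(q)$, determined by the requests up to and including $q$ and by the algorithm's random bits. These numbers must sum to at least the algorithm's cost. The algorithm is *$\beta$-subset-competitive* if it has an online amortization such that, for every fixed input $R$ and every fixed $R'\subseteq R$,

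$$\sum_{q\in R'}\mathbb E[\mathrm{oa}(q)]\le\beta\cdot\mathrm{OPT}(R'). \tag{1}$$

It is *$\beta$-subset-competitive w.r.t. $S$* if this holds with $\mathrm{OPT}_S$ in place of OPT. The ratio $\beta$ may be a nondecreasing function of the input length.

**The hypotheses of [6].** In [6, Theorem 2.5], each request carries a penalty that can be paid instead of serving it. The right side of (1) is replaced by $\beta$ times the buying cost of a solution for $R'$ plus $O(1)$ times its penalties. Setting all penalties to infinity, as the model of [6] allows, gives exactly (1). Hence any two algorithms satisfying the hypotheses of that theorem satisfy those of Theorem 1.1.

**Quotes.** Let $R_i$ be the sequence of requests sent to $\mathrm{ALG}_i$ so far. Its *quote* for a new request $q$ is

$$a_i(q):=\max\{0,\ \mathbb E[\mathrm{oa}_i(q)]\},$$

where the expectation is over a fresh run of $\mathrm{ALG}_i$ on $R_i$ followed by $q$. Thus the quote is a function of $R_i$ and $q$ alone. If $q$ cannot be served from $S$, we set $a_1(q):=\infty$. All other quotes are finite, by (1) with $R'=\{q\}$.

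> **Algorithm 1: The combiner.** Upon request $q$:
>
> 1. Obtain the quotes $a_1=a_1(q)$ and $a_2=a_2(q)$.
> 2. If $a_1=\infty$ or $a_1=a_2=0$, send $q$ to $\mathrm{ALG}_2$. Otherwise, send $q$ to $\mathrm{ALG}_1$ with probability $a_2/(a_1+a_2)$, and to $\mathrm{ALG}_2$ with the remaining probability.
> 3. Buy whatever the chosen algorithm buys.

*Proof of Theorem 1.1.* Every request is served by the algorithm that receives it. We may assume that $\mathrm{OPT}_S(Q_1)<\infty$. Define the *payment* $A_i(q)$ to be $a_i(q)$ if $q$ is sent to $\mathrm{ALG}_i$, and $0$ otherwise. Write $A_i(P):=\sum_{q\in P}A_i(q)$.

First, condition on the entire routing. The routing is independent of the random bits of the two algorithms, so each of them now runs on a fixed input. The expected cost of $\mathrm{ALG}_i$ is therefore at most $A_i(Q)$. Applying (1) to the requests $q\in Q_i$ with $A_i(q)>0$ gives

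$$A_1(Q_1)\le\beta_1\cdot\mathrm{OPT}_S(Q_1),\qquad A_2(Q_2)\le\beta_2\cdot\mathrm{OPT}(Q_2). \tag{2}$$

Next, fix $q\in Q_j$ and condition only on the routing of earlier requests. If a coin is tossed for $q$, both payments have expectation $a_1a_2/(a_1+a_2)$. If both quotes are zero, so are both payments. If $a_1=\infty$, then $j=2$ and $A_1(q)=0$. In every case,

$$\mathbb E[A_1(q)+A_2(q)]\le 2\,\mathbb E[A_j(q)].$$

Summing over the requests, we get

$$\mathbb E[\mathrm{ALG}(Q)]\le \mathbb E[A_1(Q)+A_2(Q)]\le 2\,\mathbb E[A_1(Q_1)+A_2(Q_2)],$$

and (2) completes the proof. □

**Remark 2.2** (determinism)**.** The framework of [6] is stated for randomized algorithms, but its combiner adds no randomness of its own. For deterministic algorithms satisfying all the original hypotheses, this feature is retained by using the balancing rule of [6] in place of the coin. That rule gives $q$ to both algorithms with the least penalty $\alpha_q$ at which one of them serves it. Monotonicity means that $\mathrm{oa}_i(q)$ is nondecreasing in the penalty and is at least any penalty paid. Both algorithms would pay any smaller penalty, so $\mathrm{oa}_i(q)\ge\alpha_q$ whenever $\alpha_q>0$. The Lagrangian bound for $\{q\}$ gives $\mathrm{oa}_i(q)\le O(\alpha_q)$. Thus the cost is $O(\sum_q\alpha_q)$, and $\sum_{q\in Q_i}\alpha_q$ obeys the bound in (2). We do not use this remark elsewhere.

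## 3 Online Facility Location

In this section, we prove Theorem 1.2. We open all facilities of cost zero at the outset and round the other opening costs up to integer powers of two. This loses a factor of at most 2, and from now on $o_v$ denotes the rounded cost. We write $o(W):=\sum_{w\in W}o_w$.

### 3.1 The Algorithm

The algorithm serves each request greedily. It then invests equal expected amounts in a nearby predicted facility and in a nearby arbitrary facility, whenever these exist.

> **Algorithm 2: Facility location with predictions.** Upon request $q$, with $F$ the set of open facilities:
>
> 1. Let $r_q:=\min\{\delta(q,F),\ \min_{v\in X}(o_v+\delta(q,v))\}$, where $\delta(q,\emptyset)=\infty$. Serve $q$ at cost $r_q$.
> 2. Let $B_q:=\{v\in X:\delta(q,v)<r_q/3\}$.
> 3. Do the following once for $Y=S$ and once for $Y=X$, provided that $B_q\cap Y\neq\emptyset$. Let $c$ be the least opening cost in $B_q\cap Y$, and let the *pool* be the set of points of $B_q\cap Y$ of cost $c$. With probability $r_q/(2c)$, *draw* a uniformly random point of the pool and open it.

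By the definition of $r_q$,

$$\text{every } v\in B_q \text{ is closed when } q \text{ arrives, and has } o_v>2r_q/3. \tag{3}$$

So the probabilities in step 3 are less than 1. We charge each draw its full cost $c$, even if another step for the same request has opened that point. Each nonempty pool then costs exactly $r_q/2$ in expectation, and

$$\mathbb E[\mathrm{ALG}]\le 2\,\mathbb E\Big[\sum_{q\in Q}r_q\Big]. \tag{4}$$

It remains to bound the values $r_q$.

**Theorem 3.1.** *Fix $Y\in\{S,X\}$, facilities $W\subseteq Y$, requests $Q'\subseteq Q$, and an assignment of each $q\in Q'$ to a facility $w(q)\in W$. Then*

$$\mathbb E\Big[\sum_{q\in Q'}r_q\Big]\le 9\sum_{q\in Q'}\delta(q,w(q))+O\big(\log\min\{|Q'|,\,|Y\setminus W|\}\big)\cdot o(W).$$

### 3.2 Analysis

Fix the objects in Theorem 3.1, with $Q'\ne\emptyset$. Pools and draws now refer only to the chosen $Y$. We denote the pool of $q$ by $P_q$, and the cost of its points by $c_q$.

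Call $q\in Q'$ *near* if $\delta(q,w(q))<r_q/9$. For a near request we have $w(q)\in B_q\cap Y$. Hence its pool is nonempty, $c_q\le o_{w(q)}$, and $r_q<2o_{w(q)}$ by (3). The value $r_q$, the pool, and whether $q$ is near are all determined by the history before $q$. Conditional expectations below refer to this history.

The only geometric fact that we need is that a draw shrinks later balls.

**Lemma 3.2.** *Let $q,q'$ be near requests assigned to the same $w$, with $q$ arriving first. If $q$ draws $v$, then*

$$r_{q'}<r_q/2\qquad\text{and}\qquad B_{q'}\subseteq\{u\in B_q:\delta(u,w)<\delta(v,w)\}.$$

*Proof.* Write $r=r_q$ and $r'=r_{q'}$. Since $v\in B_q$, we have $\delta(v,w)<r/3+r/9$. Since $v$ is open when $q'$ arrives, $r'\le\delta(q',v)<r'/9+\delta(v,w)$. Together,

$$8r'/9<\delta(v,w)<4r/9,$$

so $r'<r/2$. Every $u\in B_{q'}$ satisfies $\delta(u,w)<4r'/9<\delta(v,w)$, and also $\delta(u,q)<4r'/9+r/9<r/3$. □

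The two conclusions of this lemma give our two bounds.

**Lemma 3.3.** *With $N:=|Q'|$, we have $\mathbb E\big[\sum_{q\text{ near}}r_q\big]\le(5+2\log_2N)\cdot o(W)$.*

*Proof.* The near requests with $r_q\le o_{w(q)}/N$ contribute at most $o(W)$ in total. For every other near request, $r_q$ is twice the conditional expected cost of its draw, so it suffices to bound the cost of these draws.

Consider such requests that are assigned to $w$ and make a draw. Their values $r_q$ lie between $o_w/N$ and $2o_w$, and by Lemma 3.2 each is less than half of the previous one. So there are at most $2+\log_2N$ of them. Each of their draws costs at most $o_w$, and summing over $w$ proves the lemma. □

**Lemma 3.4.** *With $k:=|Y\setminus W|$, we have $\mathbb E\big[\sum_{q\text{ near}}r_q\big]\le(20+8\log_2(k+1))\cdot o(W)$.*

*Proof.* For a near request $q$, call its pool *large* if $|P_q|>2k$, and *small* otherwise. Call a point $v\in P_q$ *good* if either

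- the pool is large and $v\in W$, or
- the pool is small and at most $|P_q|/2$ of its points are strictly closer to $w(q)$ than $v$ is.

At least half of the pool is good in both cases. So $q$ draws a good point with conditional probability at least $r_q/(4c_q)$. Consequently, $\mathbb E[\sum_{q\text{ near}}r_q]$ is at most 4 times the expected total cost of good draws. We bound this cost in every run.

*Large pools.* By (3), no point is drawn by two different requests. Hence the good draws from large pools cost at most $o(W)$.

*Small pools.* Fix $w\in W$ and a cost $c$. Consider the near requests with $w(q)=w$ and $c_q=c$ that make a good draw from a small pool. Suppose that one of them, $q$, draws $v$, and that $q'$ is a later one. By Lemma 3.2, the points of $P_{q'}$ lie in $B_q$ and are strictly closer to $w$ than $v$ is. They belong to $Y$ and have cost $c$, so they lie in $P_q$. Since $v$ is good, $|P_{q'}|\le|P_q|/2$.

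These pools have sizes between $1$ and $2k$, so there are at most $2+\log_2(k+1)$ such requests. The possible values of $c$ are powers of two not exceeding $o_w$, and they sum to at most $2o_w$. Hence the good draws from small pools cost at most $(4+2\log_2(k+1))\cdot o(W)$.

Adding the two bounds and multiplying by 4 proves the lemma. □

*Proof of Theorem 3.1.* A request of $Q'$ that is not near has $r_q\le 9\,\delta(q,w(q))$. For the near requests, use the better of Lemmas 3.3 and 3.4. □

*Proof of Theorem 1.2.* Let $Q_1$ be the requests that OPT connects to facilities in $S$, and let $Q_2$ be the rest. We apply Theorem 3.1 twice, with the assignment of OPT. For $Q_1$, take $Y=S$ and $W=\mathrm{OPT}\cap S$, so that $|Y\setminus W|=s_\Delta$. For $Q_2$, take $Y=X$ and $W=\mathrm{OPT}\setminus S$, so that $|Y\setminus W|\le m$ and $|Q_2|\le n$. Adding the two bounds and using (4) gives the theorem. □

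## 4 Online Set Cover

In this section, we prove Theorem 1.3. A *fractional cover* assigns a value $x_T\ge0$ to each set $T$ so that $\sum_{T\ni q}x_T\ge1$ for every request $q$. Its cost is $\sum_Tc_Tx_T$, where $c_T$ is the cost of $T$. An online algorithm may only increase the values $x_T$.

**Theorem 4.1.** *There is a deterministic online algorithm whose fractional cover satisfies, for every integral solution* OPT,

$$\sum_Tc_Tx_T\le4\ln(s_\Delta+2)\cdot\mathrm{OPT}|_S+4\ln(m+1)\cdot\mathrm{OPT}|_{\overline S}.$$

**The Algorithm.** Fix an order of $U$ in which the predicted sets come first. Start with $x_T=1$ for sets of cost zero and $x_T=0$ for all others.

> **Algorithm 3: Fractional set cover with predictions.** Upon request $q$:
>
> 1. List the sets containing $q$ as $T_1,T_2,\dots$ in the fixed order. Call $j$ the *rank* of $T_j$ for $q$.
> 2. While $\sum_jx_{T_j}<1$, raise all these variables in continuous time $\tau$ at the rates
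> $$\frac{dx_{T_j}}{d\tau}=\frac1{c_{T_j}}\Big(x_{T_j}+\frac1{j(j+1)}\Big).$$

**Analysis.** No variable ever exceeds 1. Since $\sum_j 1/(j(j+1))\le1$, the cost grows at rate at most 2. It therefore suffices to bound the total time spent in step 2.

**Lemma 4.2.** *For every set $T$ and every $K\ge1$, the total time spent on requests for which $T$ has rank at most $K$ is at most $2c_T\ln(K+1)$.*

*Proof.* If $c_T=0$, these requests take no time. Otherwise, let $\eta:=1/(K(K+1))$. During these requests, $\ln(x_T+\eta)$ grows at rate at least $1/c_T$. This quantity never decreases, and its total increase is at most $\ln(1+1/\eta)\le2\ln(K+1)$. □

*Proof of Theorem 4.1.* Charge the time spent on each request to the first set $T$ in its list that belongs to OPT. If $T\in S$, then all earlier sets in the list belong to $S\setminus\mathrm{OPT}$, so $T$ has rank at most $s_\Delta+1$. If $T\notin S$, its rank is at most $m$. Apply Lemma 4.2 with these values of $K$, sum over $T\in\mathrm{OPT}$, and multiply by the cost rate 2. □

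*Proof of Theorem 1.3.* We use standard online rounding. Give each set $T$ an independent exponential random variable $\theta_T$ of mean 1. After Algorithm 3 processes the $t$-th request, buy every set with $\theta_T\le2\ln(t+1)\,x_T$. If the request is still uncovered, buy a cheapest set containing it.

The first rule buys $T$ with probability at most $2\ln(n+1)$ times the final value of $x_T$. The second rule is needed for the $t$-th request $q$ with probability at most

$$\prod_{T\ni q}e^{-2\ln(t+1)\,x_T}\le(t+1)^{-2},$$

and it then costs at most OPT. Since $\sum_{t\ge1}(t+1)^{-2}<1$,

$$\mathbb E[\mathrm{ALG}]\le2\ln(n+1)\sum_Tc_Tx_T+\mathrm{OPT}|_S+\mathrm{OPT}|_{\overline S}.$$

Theorem 4.1 completes the proof. □

## 5 Discussion

Subset-competitiveness alone suffices to merge two online covering algorithms against every partition of the input. Applying the merging theorem to a new problem therefore no longer requires designing prize-collecting algorithms for it.

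Like the original theorem, Theorem 1.1 makes no claim about running time. A quote is one simulated step for a deterministic algorithm, but it is an expectation for a randomized one. Algorithms 2 and 3 need no quotes. We leave open whether subset-competitiveness alone also suffices for a deterministic combiner.

## References

[1] M. Almanza, F. Chierichetti, S. Lattanzi, A. Panconesi, and G. Re. Online facility location with multiple advice. In *NeurIPS*, 2021.

[2] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM J. Comput.*, 39(2):361–370, 2009.

[3] A. Jabal Ameli, L. Sanità, and M. Venzin. Learning-augmented online covering problems. arXiv:2507.06032, 2025.

[4] K. Anand, R. Ge, A. Kumar, and D. Panigrahi. Online algorithms with multiple predictions. In *ICML*, 2022.

[5] Y. Azar, D. Panigrahi, and N. Touitou. Online graph algorithms with predictions. In *SODA*, 2022.

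[6] Y. Azar, D. Panigrahi, and N. Touitou. Discrete-smoothness in online algorithms with predictions. In *NeurIPS*, 2023.

[7] É. Bamas, A. Maggiori, and O. Svensson. The primal-dual method for learning augmented algorithms. In *NeurIPS*, 2020.

[8] N. Buchbinder and J. Naor. The design of competitive online algorithms via a primal-dual approach. *Found. Trends Theor. Comput. Sci.*, 3(2–3):93–263, 2009.

[9] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 69(3):485–497, 2004.

[10] D. Fotakis. A primal-dual algorithm for online non-uniform facility location. *J. Discrete Algorithms*, 5(1):141–148, 2007.

[11] C. Koufogiannakis and N. E. Young. Greedy Δ-approximation algorithm for covering with arbitrary constraints and submodular cost. *Algorithmica*, 2013. arXiv:0807.0644.

[12] S. Lattanzi, D. Panigrahi, and O. Svensson. Online rounding and learning augmented algorithms for facility location. In *ICLR*, 2026.

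[13] A. Meyerson. Online facility location. In *FOCS*, 2001.

[14] K. Patton, M. Russo, and S. Singla. Submodular norms with applications to online facility location and stochastic probing. arXiv:2310.04548, 2023.

[15] L. Pitt. A simple probabilistic approximation algorithm for vertex cover. Technical report, Yale University, 1985.
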